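# The Exact Coalescence Rate of a Cyclic-Scan Perfect Sampler for the Discretized Dirichlet Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Motoki, Kamatani and Kijima sample the discretized Dirichlet distribution with grid size $1/\Delta$ by updating randomly chosen pairs of coordinates. We apply their updates to all ordered pairs in a fixed cyclic order. This gives a monotone perfect sampler, and we determine its coalescence time to first order. For a fixed dimension $n\ge3$ and fixed positive parameters, the number of rounds is asymptotic to $(\ln\Delta)/\gamma$ as $\Delta\to\infty$, where $-\gamma$ is the Lyapunov exponent of a product of random matrices. We compute $\gamma$ exactly, as a ratio of trigonometric integrals. It does not depend on the order of the parameters, and for the uniform distribution it equals $2\pi J_{n-1/2}(\pi)/J_{n-3/2}(\pi)$. The formula also gives the quenched survival rate of the random walk in a symmetric beta random environment between two absorbing walls.

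## 1 Introduction

This paper determines the exact speed at which a perfect sampler for the discretized Dirichlet distribution coalesces on a fine grid. Let $n\ge3$ be the dimension, $u_1,\dots,u_n>0$ the parameters, and $1/\Delta$ the grid size. One round of the sampler updates each of the $n(n-1)$ ordered pairs of coordinates once, in a cyclic order. We show that, for fixed $n$ and $u$, the coalescence time is asymptotic to $(\ln\Delta)/\gamma$ rounds. When $u_1+\dots+u_n>1$, the constant is

$$\gamma=\frac{4}{K'(\pi)}\int_0^\pi K'(\pi-\theta)\,\frac{\sum_{l=1}^n\sin^2(u_l\theta)}{\sin\theta}\,d\theta,$$

where $K$ is the convolution of the functions $\sin^{2u_l-1}\theta$. A regularized version of this formula covers all positive parameters.

The question comes from the work of Matsui, Motoki, Kamatani and Kijima [12]. Their perfect sampler updates a random adjacent pair at each step. They prove that it coalesces in $\mathrm O(n^3\ln\Delta)$ expected steps when the parameters are sorted. Their Table 3 follows the coalescence time up to $\Delta=10^9$, and the values lie very nearly on a line in $\ln\Delta$. What is the slope of such a line, and how does it depend on the parameters and their order?

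Path coupling controls the *expected* distance between two copies of the chain. The slope is governed by the *typical* distance, and hence by a Lyapunov exponent. Such exponents can rarely be computed in dimension above two, the classical exceptions being rotation-invariant ensembles [13]. We do not compute the exponent for randomly chosen pairs. We show that it becomes computable, for arbitrary positive parameters, when the pairs are taken cyclically. For equal parameters, the cyclic scan is the update function of the perfect sampler of [12] run in left-to-right sweeps.

The proof uses two ideas from integrable systems. Derkachov, Korchemsky and Manashov [9] constructed commuting beta-integral operators for the homogeneous open $SL(2,\mathbb R)$ spin chain, and showed that these satisfy Baxter's difference equation. For a different, closed chain, Basso [4] linearized a Baxter equation at zero spin, assuming that the spectrum extends to non-integer spin. We prove a linearized equation directly for the Lyapunov exponent, with unequal parameters. We then prove a growth bound that selects one solution, and we find that solution explicitly.

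Section 2 collects definitions and known tools. Section 3 gives the algorithm and the main results. Section 4 reduces the coalescence time to a Lyapunov exponent, and Section 5 computes the exponent. Section 6 gives examples, and Section 7 discusses related work. Four technical lemmas are proved in the Appendix.

## 2 Definitions and Notations

### 2.1 Discretized Dirichlet Distribution and Pair Updates

Throughout, $n\ge3$, $u_1,\dots,u_n>0$ and $\sigma=u_1+\dots+u_n$. Indices of parameters and coordinates are read modulo $n$. We write $B(v,w)$ for the beta distribution, $\psi=\Gamma'/\Gamma$, and $(v)_j=v(v+1)\cdots(v+j-1)$. The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm.

For an integer $\Delta>n$, let $\Omega$ be the set of vectors of $n$ positive integers with sum $\Delta$. The discretized Dirichlet distribution gives $x\in\Omega$ a probability proportional to $\prod_l x_l^{u_l-1}$.

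For $v,w>0$ and integers $b\ge2$ and $0\le k\le b-1$, put

$$g_b(k)=\sum_{l=1}^{k}l^{v-1}(b-l)^{w-1}\Big/\sum_{l=1}^{b-1}l^{v-1}(b-l)^{w-1}.$$

For $\lambda\in[0,1)$, let $k_b=k_b(\lambda\mid v,w)$ be the integer $k$ with $g_b(k-1)\le\lambda<g_b(k)$. To *update the ordered pair* $(j,l)$ of $X\in\Omega$, we draw a uniform $\lambda$, put $b=X_j+X_l$, and set $X_j:=k_b(\lambda\mid u_j,u_l)$ and then $X_l:=b-X_j$. This preserves the discretized Dirichlet distribution.

**Theorem 1** (alternating inequalities [12, Lemma 4]). *For $1\le k\le b$ we have $g_{b+1}(k-1)\le g_b(k-1)\le g_{b+1}(k)$. Hence $k_{b+1}-k_b\in\{0,1\}$ for every $\lambda$.*

### 2.2 Products of Random Matrices

Hilbert's distance between positive vectors is $d_H(x,y)=\ln\max_{i,j}(x_iy_j)/(x_jy_i)$.

**Theorem 2.** (a) ([10]) *Let $A_1,A_2,\dots$ be i.i.d. matrices with $\|A_t\|\le1$. Then $t^{-1}\ln\|A_t\cdots A_1\|$ converges almost surely to a constant, the Lyapunov exponent. This constant is both the limit and the infimum of $t^{-1}\mathrm E\ln\|A_t\cdots A_1\|$.*

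(b) ([5]) *A matrix with entries in $[\omega,1]$, $\omega>0$, maps the positive vectors into a set of $d_H$-diameter at most $2\ln(1/\omega)$. It contracts $d_H$ by a factor at most $1-\omega$.*

By (b) and backward iteration, a random matrix with entries in $(0,1]$ has a unique stationary distribution on the directions of positive vectors.

## 3 Sampling Algorithm and Main Results

### 3.1 Cyclic Scan

**One round.** For $l=1,\dots,n$, perform *sweep* $l$, which updates the pairs $(l+1,l),(l+2,l),\dots,(l+n-1,l)$ in this order with independent random numbers.

Put $X_{\mathrm U}=(\Delta-n+1,1,\dots,1)$ and $X_{\mathrm L}=(1,\dots,1,\Delta-n+1)$. The sampler is coupling from the past [15].

**Algorithm 1.**

1. Set $T:=1$.
2. Generate the random numbers of rounds $-T,\dots,-1$, keeping those already generated.
3. Apply these rounds to $X_{\mathrm U}$ and to $X_{\mathrm L}$.
4. If the results agree, return the common state. Otherwise double $T$ and go to Step 2.

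The *coalescence time* $T_*$ is the least integer $t$ such that rounds $-t,\dots,-1$ send $X_{\mathrm U}$ and $X_{\mathrm L}$ to the same state.

### 3.2 The Coalescence Rate

Let $W_{l,i}\sim B(u_{l+i},u_l)$ be independent for $l\ge1$ and $1\le i\le n-1$. Define

$$Z(l,i)=(1-W_{l,i})\,Z(l,i-1)+W_{l,i}\,Z(l-1,i+1),\tag{1}$$

with $Z(l,0)=Z(l,n)=0$ and $Z(0,i)=1$ for $1\le i\le n-1$. Lemma 2 shows that there is a constant $\gamma=\gamma(u)\in(0,\infty)$ such that

$$\lim_{l\to\infty}\frac nl\ln Z(l,i)=-\gamma\quad\text{almost surely}\qquad(1\le i\le n-1).\tag{2}$$

**Theorem 3.** *Algorithm 1 stops almost surely, and its output has exactly the discretized Dirichlet distribution. For fixed $n\ge3$ and fixed positive parameters, $T_*/\ln\Delta\to1/\gamma$ in probability and in mean as $\Delta\to\infty$.*

Write $(f*g)(\theta)=\int_0^\theta f(s)g(\theta-s)\,ds$. On $(0,\pi)$ define

$$f_l(\theta)=\sin^{2u_l-1}\theta,\qquad K=f_1*\dots*f_n,\qquad G(\theta)=\frac{\sum_l\sin^2(u_l(\pi-\theta))}{\sin\theta}.$$

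The next theorem is our main result.

**Theorem 4.** *Let $n\ge3$, $u_1,\dots,u_n>0$ and $\sigma>1$. Then $K\in C^1[0,\pi]$, $K'(\pi)\ne0$, and*

$$\gamma=\frac4{K'(\pi)}\int_0^\pi K'(\theta)\,G(\theta)\,d\theta.\tag{3}$$

To include $\sigma\le1$, put $C_0=\prod_l\Gamma(2u_l)/\Gamma(2\sigma)$, $S=\sum_l\sin^2(\pi u_l)$ and $P_\pm(z)=\prod_l(z\pm u_l)$. Define

$$\rho(z)=4\int_0^\pi K(\pi-\theta)\cos(2\theta z)\,d\theta,\qquad Lf(z)=P_+(z)f(z+\tfrac12)-P_-(z)f(z-\tfrac12).$$

Let $\kappa$ be the coefficient of $z^{n-3}$ in the Taylor series of $L\rho$ at $0$.

**Theorem 5.** *For $n\ge3$ and all positive parameters, $\kappa\ne0$ and*

$$\kappa\gamma=4C_0S\,\pi^{2\sigma-2}-8(\sigma-1)\int_0^\pi\big(K(\theta)G'(\theta)+C_0S\,\theta^{2\sigma-3}\big)\,d\theta.\tag{4}$$

**Corollary 1.** *Let $n\ge3$ and $u_1,\dots,u_n>0$.*

(a) *The rate $\gamma$ is a symmetric function of the parameters.*

(b) *If all $u_l=1$, then $\gamma=2\pi J_{n-1/2}(\pi)/J_{n-3/2}(\pi)$, where $J_\nu$ is the Bessel function.*

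(c) *If $\sigma=1$, then $\gamma=4\pi\sum_l\sin^2(\pi u_l)\big/\sum_l\sin(2\pi u_l)$. In particular, $\gamma=2\pi\tan(\pi/n)$ if all $u_l=1/n$.*

## 4 Analysis of the Coalescence Time

### 4.1 Monotonicity

Keep the indices in a list, initially $(1,\dots,n)$. The $i$-th update of sweep $l$ finds $l$ at position $i$ and $l+i$ at position $i+1$, and we exchange them after the update. The list then returns to its initial order at the end of each round.

Let $c_i$ be the sum of the first $i$ listed coordinates. The $i$-th update of sweep $l$ changes only $c_i$, by the rule

$$c_i:=c_{i-1}+k_{c_{i+1}-c_{i-1}}(\lambda\mid u_{l+i},u_l).$$

By Theorem 1, the right side is non-decreasing in both $c_{i-1}$ and $c_{i+1}$. Thus the partial sums of every trajectory lie between those started from $X_{\mathrm L}$ and $X_{\mathrm U}$. In particular, $T_*\le t$ exactly when the last $t$ rounds form a constant map. So $T_*$ has the same distribution as the forward coalescence time, and we work forward in time.

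Let $d_i\ge0$ be the difference between the values of $c_i$ in the upper and lower chains. Initially $d_i=\Delta-n$ for $1\le i\le n-1$, and always $d_0=d_n=0$. If $b$ is the pair sum in the lower chain, an update sets

$$d_i:=d_{i-1}+k_{b+d_{i+1}-d_{i-1}}-k_b.\tag{5}$$

**Lemma 1.** *There is $p>0$, independent of $\Delta$, such that each sweep multiplies $\|d\|$ by at most $1-p^{n-1}$ in conditional expectation.*

**Proof.** By Lemma 7(b) in the Appendix, there is $p>0$ with $\Pr[k_{b+1}=k_b]\ge p$ for all $b$ and all pairs of our parameters. Let $H$ be the value of $\|d\|$ before the sweep, and let $d_i'$ be the new values. Put $N_i=H-\max_{j\le i}d_j'$, so that $N_0=H$.

For $N\ge0$, the quantity $N-(k_{b+N}-k_b)$ counts the $j\in\{0,\dots,N-1\}$ with $k_{b+j+1}=k_{b+j}$. It is non-decreasing in $N$ and lies in $[0,N]$. Since $d_{i+1}\le H$ and $H-d'_{i-1}\ge N_{i-1}$, (5) gives

$$N_i\ge N_{i-1}-(k_{b+N_{i-1}}-k_b).$$

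The right side has conditional mean at least $pN_{i-1}$. Hence $\mathrm EN_{n-1}\ge p^{n-1}H$. □

### 4.2 The Linear Recursion

Round $t$ of (1) multiplies the vector $(Z(\cdot,i))_{2\le i\le n-1}$ by a random matrix $A_t$, and these matrices are i.i.d. Let $\omega_t$ be the product of $W(1-W)$ over the variables of round $t$. Then $\mathrm E\ln(1/\omega_t)<\infty$.

**Lemma 2.** *The limit (2) holds, where $-\gamma\in(-\infty,0)$ is the Lyapunov exponent of $(A_t)$. The function $\gamma(u)$ is real-analytic on $(0,\infty)^n$.*

**Proof.** An entry of $A_t$ is a sum over paths with steps $(l,i)\to(l,i-1)$ and $(l,i)\to(l-1,i+1)$. One such path always exists: descend to position $1$, oscillate between $1$ and $2$, and then climb. Thus the entries lie in $[\omega_t,1]$. The row sums are less than $1$, because some paths are absorbed at $0$. Hence $0<\gamma<\infty$.

For $t=\lfloor l/n\rfloor$, the same paths show that $Z(l,i)/\|A_{t-1}\cdots A_1\|\in[\omega_t\omega_{t+1},1]$. Since $t^{-1}\ln\omega_t\to0$ almost surely, (2) follows.

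For analyticity we follow Peres [14]. Let $A_0$ be a further independent copy, and put $v_t=A_1\cdots A_t\mathbf 1$ and $F_t=\ln(\|A_0v_t\|/\|v_t\|)$. Theorem 2(b) gives

$$|F_{t+1}-F_t|\le d_H(v_{t+1},v_t)\le2\ln(1/\omega_{t+1})\prod_{s=1}^{t}(1-\omega_s).$$

The Cesàro means of $\mathrm EF_t$ tend to $-\gamma$. Therefore $-\gamma=\mathrm EF_0+\sum_{t\ge0}\mathrm E(F_{t+1}-F_t)$.

The joint density $\varphi_u$ of the variables of one round is holomorphic in $u$. In a small complex neighborhood of any positive $u$, the integral $\int(1-\omega)|\varphi_u|$ stays below a constant less than $1$, and $\int(1+\ln(1/\omega))|\varphi_u|$ is bounded. The series therefore converges uniformly there, and its terms are holomorphic. □

### 4.3 Asymptotics of the Coalescence Time

**Proof of Theorem 3.** Lemma 1 gives

$$\Pr[T_*>t]\le\Delta(1-p^{n-1})^t.\tag{6}$$

So the algorithm stops. On the event $T_*\le t$, its output equals the state at time $0$ of a stationary chain started at time $-t$. Letting $t\to\infty$ proves exactness.

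Couple (5) with (1) by taking $W_{l,i}$ to be the $\lambda$-quantile of $B(u_{l+i},u_l)$, where $\lambda$ is the number used in that update. Put $\Lambda=\ln\Delta$ and $\xi=\min(W,1-W)$. With probability tending to $1$, every update in the first $\lceil\Lambda/\gamma\rceil$ rounds has $\xi\ge\Lambda^{-2/\min_lu_l}$. We work on this event.

Let $\bar d=(1-W)d_{i-1}+Wd_{i+1}$, so that $\bar d\ge\xi|d_{i+1}-d_{i-1}|$. By Lemma 7(a), the new value $d_i'$ satisfies

$$|d_i'-\bar d|\le M\xi^{-M-1}\bar d^{\,1-\chi}\le\bar d/\Lambda+\Lambda^{M'}$$

for a constant $M'$ and all large $\Delta$. By induction, after $s$ updates each $d_i$ and the corresponding $Z$ satisfy

$$(1-\tfrac1\Lambda)^s(\Delta-n)Z-s\Lambda^{M'}\le d_i\le(1+\tfrac1\Lambda)^s\big((\Delta-n)Z+s\Lambda^{M'}\big).$$

Here $s=\mathrm O(\Lambda)$, so the factors $(1\pm1/\Lambda)^s$ are bounded away from $0$ and $\infty$.

Fix $\varepsilon\in(0,1)$ and apply (2). After $\lfloor(1-\varepsilon)\Lambda/\gamma\rfloor$ rounds we have $\|d\|=\Delta^{\varepsilon+o(1)}$ in probability, so the chains have not met. After $\lceil\Lambda/\gamma\rceil$ rounds we have $\|d\|\le\Delta^{o(1)}$. By Lemma 1, the chains then meet within $\varepsilon\Lambda$ further rounds with probability tending to $1$. This proves convergence in probability. Finally, (6) makes $T_*/\Lambda$ uniformly integrable. □

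## 5 Analysis of the Lyapunov Exponent

Subsections 5.1 and 5.2 assume the following condition, which is removed in Subsection 5.4.

**Condition 1.** *The dimension is $n=2m$ with $m\ge2$, and every $u_l$ lies in $(4,5)$.*

### 5.1 A Commuting Family

Fix an integer $s\ge m$, and put $a_i=u_{s+i}$ and $b_i=u_{s+1-i}$. Then $a_1,b_1,\dots,a_m,b_m$ are the $n$ parameters, and

$$b_0=a_1,\qquad a_{m+1}=b_m.\tag{7}$$

For real $|z|<4$, define a random matrix $Q_s(z):\delta\mapsto\delta'$ on $\mathbb R^{m-1}$ by two *layers*:

$$\begin{aligned}\eta_i&=(1-U_i)\delta_{i-1}+U_i\delta_i,&U_i&\sim B(a_i+z,\,b_i-z)&&(1\le i\le m),\\ \delta_i'&=(1-V_i)\eta_i+V_i\eta_{i+1},&V_i&\sim B(a_{i+1}+z',\,b_i-z')&&(1\le i<m).\end{aligned}\tag{8}$$

Here $z'=-z$, $\delta_0=\delta_m=0$, and all variables are independent. We call $z$ and $z'$ the *shifts* of the layers.

Comparing with (1), we see that $Q_s(0)$ is the map that sends $(Z(s-i,2i))_i$ to $(Z(s+1-i,2i))_i$. By (2), the product $\Pi_s=Q_{s+n-1}(0)\cdots Q_s(0)$ has Lyapunov exponent $-\gamma$. Factors in a product are always independent.

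The entries of $\Pi_s$ lie in $[\omega,1]$, where $\omega$ is the product of $W(1-W)$ over its beta variables. Let $\nu_s$ be its stationary distribution on directions. Since $\mathrm E(1/\omega)<\infty$, all ratios $\delta_i/\delta_j$ with $1\le i,j<m$ are integrable under $\nu_s$.

The next lemma is an inhomogeneous matrix version of the commutativity proved in [9].

**Lemma 3.** *For real $|z|,|\zeta|<4$, we have in distribution*

$$Q_s(z)=Q_s(-z),\qquad Q_{s+1}(\zeta)\,Q_s(z)=Q_{s+1}(z)\,Q_s(\zeta).$$

*Consequently $Q_s(z)$ carries $\nu_s$ to $\nu_{s+1}$ for every such $z$.*

**Proof.** The matrices are bounded, so it suffices to compare mixed moments of their entries. In intermediate steps we allow $B(v,w)$ for any real $v,w$ with $v+w>0$. This means the linear functional on polynomials given by $\mathrm E[W^j(1-W)^k]=(v)_j(w)_k/(v+w)_{j+k}$.

*Two layers.* Consider (8) with arbitrary shifts $z,z'$ and arbitrary $\delta_0,\delta_m$. Then

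$$\delta_i'=\delta_i+X_i(\delta_{i-1}-\delta_i)+Y_i(\delta_{i+1}-\delta_i),\qquad X_i=(1-V_i)(1-U_i),\quad Y_i=V_iU_{i+1}.$$

With $k_0=j_m=0$, we have

$$\mathrm E\prod_{i=1}^{m-1}X_i^{j_i}Y_i^{k_i}=\prod_{i=1}^{m-1}\frac{(b_i-z)_{j_i}(b_i-z')_{j_i}(a_{i+1}+z)_{k_i}(a_{i+1}+z')_{k_i}}{(a_{i+1}+b_i)_{j_i+k_i}}\ \prod_{i=1}^m\frac1{(a_i+b_i)_{j_i+k_{i-1}}}.\tag{9}$$

This is symmetric in $z$ and $z'$, for any number of sites and without using (7). So the shifts of two consecutive layers may be exchanged. This proves the first identity.

*Four layers.* The product $Q_{s+1}(\zeta)Q_s(z)$ consists of layers with shifts $z,-z,\zeta,-\zeta$. The third layer has variables $B(a_{i+1}+\zeta,b_{i-1}-\zeta)$ for $1\le i\le m$.

Put $\eta_0=\eta_{m+1}=0$. The boundary values $\delta'_0=\delta'_m=0$ are produced by extending the second layer with $V_0=0\sim B(0,b_0+z)$ and $V_m=1\sim B(a_{m+1}-z,0)$. These fit the pattern of a layer with shift $-z$, with $z$ in place of $a_1$ and $-z$ in place of $b_m$.

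Now exchange the shifts of the second and third layers. The shifts become $z,\zeta,-z,-\zeta$, and

$$V_0\sim B(z+\zeta,\,b_0-\zeta),\qquad V_m\sim B(a_{m+1}+\zeta,\,-z-\zeta).$$

By (9), the last two layers together are symmetric in $z$ and $\zeta$. The first two layers have the additional outputs $\delta_0'=V_0U_1\delta_1$ and $\delta_m'=(1-V_m)(1-U_m)\delta_{m-1}$. Include the powers $(V_0U_1)^{k_0}$ and $((1-V_m)(1-U_m))^{j_m}$ in the moment. The result is the right side of (9), with these $k_0,j_m$ and with $z'=\zeta$, multiplied by

$$\frac{(z+\zeta)_{k_0}(a_1+z)_{k_0}}{(b_0+z)_{k_0}}\cdot\frac{(-z-\zeta)_{j_m}(b_m-z)_{j_m}}{(a_{m+1}-z)_{j_m}}.$$

By (7), this factor is $(z+\zeta)_{k_0}(-z-\zeta)_{j_m}$, which is again symmetric. This proves the second identity.

Applying it $n$ times gives $\Pi_{s+1}Q_s(z)=Q_s(z)\Pi_s$ in distribution. So the image of $\nu_s$ under $Q_s(z)$ is stationary for $\Pi_{s+1}$, and it equals $\nu_{s+1}$. □

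### 5.2 The Difference Equation

Draw $\delta$ from $\nu_s$, normalized by $\delta_1=1$. Let $\delta'=Q_s(z)\delta$ and $D=\delta_1'$, and define

$$q_s(z)=\mathrm E\ln D,\qquad r_s(z)=\frac{q_s(z+\frac12)-q_s(z-\frac12)}{2z}.$$

After $t$ independent copies of $\Pi_s$, the expected logarithm of the first coordinate is $t$ times the sum of $q_s(0)$ over a period. By the bounds on the entries, it differs from the expected log-norm of the product by $\mathrm O(1)$. Hence

$$\gamma=-\sum_{s\bmod n}q_s(0).\tag{10}$$

By Lemma 3 and Lemma 9 in the Appendix, $q_s$ extends to an even holomorphic function on $|\mathrm{Re}\,z|<4$. So $r_s$ is holomorphic on $|\mathrm{Re}\,z|<7/2$.

**Lemma 4.** *The function $Lr_s$ is a polynomial with leading term $2(\sigma-1)z^{n-3}$.*

**Proof.** It suffices to treat real $|z|<1/2$. For $2\le i\le m$, put

$$x_i=(z+b_i)\,\mathrm E[\eta_i/D],\qquad y_i=x_i-2z\,\mathrm E[\delta_i/D].$$

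These are finite because $D\ge(1-V_1)U_1$. For $2\le i<m$, put $e_i=(a_{i+1}+b_i)\,\mathrm E[\delta_i'/\delta_1']$. By Lemma 3, $e_i$ *does not depend on $z$*.

For $2\le i<m$, the variables $V_i$ and $U_{i+1}$ do not occur in $D$. Averaging (8) over them gives

$$\begin{aligned}(z-a_{i+1})\,\mathrm E[\eta_{i+1}/D]&=x_i-e_i,\\ (z+a_{i+1})\,\mathrm E[\delta_{i+1}/D]&=(a_{i+1}+b_{i+1})\,\mathrm E[\eta_{i+1}/D]+(z-b_{i+1})\,\mathrm E[\delta_i/D].\end{aligned}$$

Using $(z+a)(z+b)-2z(a+b)=(z-a)(z-b)$, we obtain

$$x_{i+1}=\frac{z+b_{i+1}}{z-a_{i+1}}(x_i-e_i),\qquad y_{i+1}=\frac{z-b_{i+1}}{z+a_{i+1}}(y_i-e_i).$$

Since $\delta_m=0$, we have $x_m=y_m$. With $H_i(z)=\prod_{j=i+1}^m(z+b_j)/(z-a_j)$, this reads

$$H_2(z)x_2-H_2(-z)y_2=\sum_{i=2}^{m-1}e_i\big(H_i(z)-H_i(-z)\big).$$

The right side is a rational function that vanishes at infinity. Multiplying by $\prod_{j=3}^m(z^2-a_j^2)$ shows that

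$$x_2\prod_{j=3}^m(z+a_j)(z+b_j)-y_2\prod_{j=3}^m(z-a_j)(z-b_j)\tag{11}$$

is a polynomial of degree less than $n-4$. It is zero if $n=4$.

Let $h(z)=\mathrm E[\eta_2/D]$ and $\beta_0=a_1+b_1+a_2-1$. We have $x_2=(z+b_2)h(z)$. Lemma 8 in the Appendix gives $y_2=(b_2-z)h(-z)$ and

$$(a_1+a_2-1)\,h(z)=z+\beta_0-(z+a_1)(z+b_1)(z+a_2)\,r_s(z+\tfrac12).$$

Since $r_s$ is even, $(a_1+a_2-1)$ times (11) equals

$$(z+\beta_0)\prod{}'(z+u_l)-(z-\beta_0)\prod{}'(z-u_l)-Lr_s(z),$$

where $\prod'$ omits the three parameters $a_1,b_1,a_2$. The difference of the first two terms has leading term $2(\sigma-1)z^{n-3}$. □

### 5.3 Solving the Equation

The two lemmas of this subsection hold for all $n\ge3$ and all positive parameters.

**Lemma 5.** *Let $f$ be holomorphic near the strip $|\mathrm{Re}\,z|\le1/2$, with $f(z)=\mathrm O(e^{2\pi|\mathrm{Im}\,z|})$ in the strip. Suppose that $Lf$ agrees on the imaginary axis with a polynomial $P$ of degree less than $n-3$ (so $P=0$ if $n=3$). Then $f=0$.*

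**Proof.** Put

$$\mu(z)=\prod_l\Gamma(u_l+z)\Gamma(u_l-z),\qquad R(z)=f(z)\prod_l\Gamma(u_l+\tfrac12+z)\Gamma(u_l+\tfrac12-z).$$

On the imaginary axis, $\mu>0$ and

$$R(z+\tfrac12)-(-1)^nR(z-\tfrac12)=\mu(z)P(z).$$

By Stirling's formula, $|R(z)|$ is at most a polynomial in $|z|$ times $e^{-(n-2)\pi|\mathrm{Im}\,z|}$ in the strip. Multiply the identity by $e^{-\mathrm i\pi jz}$, integrate, and shift the contour. This gives

$$\int_{\mathbb R}\mu(\mathrm iy)P(\mathrm iy)\,e^{\pi jy}\,dy=0\qquad(|j|\le n-4,\ j\equiv n\bmod2).$$

Suppose that the real or imaginary part of $P(\mathrm iy)$ is a non-zero polynomial. It changes sign at points $y_1,\dots,y_k$ with $k\le n-4$. The function $e^{-(n-4)\pi y}\prod_i(e^{2\pi y}-e^{2\pi y_i})$ is a combination of the exponentials above and has the same sign changes. Integrating against it gives a contradiction, so $P=0$.

Then $R$ extends to a bounded entire function with $R(z+1)=\pm R(z)$. It tends to $0$ in the imaginary direction, so $R=0$. □

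**Lemma 6.** *The function $L\rho$ is a polynomial of degree exactly $n-3$, so $\kappa\ne0$. If $\sigma>1$, then $\kappa=2(\sigma-1)K'(\pi)$.*

**Proof.** First let all $u_l>4$. Extended by zero to the left, each $f_l$ is $C^7$ on $(-\infty,\pi]$, and $K$ is $C^{7n}$ there. With $\partial=\frac1{2\mathrm i}\frac d{d\theta}$, we have

$$(\partial+u_l)(e^{-\mathrm i\theta}f_l)=-\mathrm i(u_l-\tfrac12)\frac{f_l}{\sin\theta}=(\partial-u_l)(e^{\mathrm i\theta}f_l).$$

Multiplication by an exponential distributes over convolution. Convolving these $n$ identities gives

$$P_+(\partial)(e^{-\mathrm i\theta}K)=P_-(\partial)(e^{\mathrm i\theta}K).\tag{12}$$

Let $\widehat F(z)=\int_0^\pi F(\theta)e^{2\mathrm i(\pi-\theta)z}\,d\theta$. Then $\widehat K(z\pm\frac12)$ is the transform of $-e^{\mp\mathrm i\theta}K$. If $F(0)=0$, the transform of $\partial F$ is $z\widehat F(z)$ plus a constant. So (12) shows that $L\widehat K$ is a polynomial. Since $\rho(z)=2\widehat K(z)+2\widehat K(-z)$ and $P_+(-z)=(-1)^nP_-(z)$, so is $L\rho$.

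Integration by parts gives $\rho(z)=K'(\pi)z^{-2}+\mathrm O(z^{-4})$ as $z\to+\infty$. Hence

$$L\rho(z)=2(\sigma-1)K'(\pi)z^{n-3}+\mathrm O(z^{n-4}).$$

The map $u\mapsto K\in L^1(0,\pi)$ is holomorphic for $\mathrm{Re}\,u_l>0$. So the Taylor coefficients of $L\rho$ beyond degree $n-3$ vanish for all positive parameters. By Lemma 10(b), the formula for $\kappa$ extends to all $\sigma>1$. If $\kappa=0$, Lemma 5 would give $\rho=0$, whereas $\rho(0)>0$. □

### 5.4 Proofs of the Formulas

**Proof of Theorem 4.** The assertions on $K$ follow from Lemmas 6 and 10(b).

*Case 1: Condition 1 holds.* Define the entire function

$$q_*(z)=\frac4{K'(\pi)}\int_0^\pi K'(\pi-\theta)\,\frac{\sin^2(\theta z)}{\sin\theta}\,d\theta.$$

We have $\sin^2(\theta(z+\frac12))-\sin^2(\theta(z-\frac12))=\sin\theta\,\sin(2\theta z)$. An integration by parts then gives

$$q_*(z+\tfrac12)-q_*(z-\tfrac12)=2z\rho(z)/K'(\pi).$$

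On $|\mathrm{Re}\,z|\le1$, both $q_*$ and $q_s$ are $o(e^{2\pi|\mathrm{Im}\,z|})$. For $q_*$ this follows by dominated convergence, and for $q_s$ it is Lemma 9(a).

By Lemmas 4 and 6, the function $r_s-\rho/K'(\pi)$ satisfies the hypotheses of Lemma 5, so it vanishes. Thus $q_s-q_*$ has period $1$. The growth bound forces all its non-constant Fourier coefficients to vanish, so it is constant.

Lemma 9(b) identifies the constant. Since $q_*(0)=0$, we get

$$q_s(0)=-q_*(u_{s+2})+\psi(u_{s+1}+u_{s+2})-\psi(u_s+u_{s+1}).$$

The digamma terms cancel over a period. So (10) gives $\gamma=\sum_lq_*(u_l)$, which is (3).

*Case 2: $n$ is even.* By Lemmas 2 and 10(b), both sides of (3) are analytic on the convex set of positive parameters with $\sigma>1$. They agree on an open subset, and hence everywhere.

*Case 3: $n$ is odd.* Add a parameter $u_{n+1}=\varepsilon$, and let $A^\varepsilon$ and $\gamma_\varepsilon$ be the round matrix and the rate. As $\varepsilon\to0$, the variables $W$ of the pairs $(n+1,l)$ tend to $0$, and those of the pairs $(j,n+1)$ tend to $1$. Let $A^0$ be the matrix with these limiting values.

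Attach the increments of $Z$ to the indices by means of the list in Subsection 4.1. Then (1) replaces the increments $(x_j,x_l)$ by $(W,1-W)\,(x_j+x_l)$. In $A^0$, an update involving $n+1$ empties that coordinate, and it does nothing if the coordinate is already empty. The other updates form a round for $u_1,\dots,u_n$. So $A^0$ has Lyapunov exponent $-\gamma$.

The infimum in Theorem 2(a) and Fatou's lemma give $\liminf\gamma_\varepsilon\ge\gamma$. Conversely, $A^\varepsilon\ge\vartheta A^0$ entrywise, where $\vartheta$ is the product of the $2n$ weights that tend to $1$. Since

$$\mathrm E\ln\vartheta=2\sum_{l=1}^n\big(\psi(u_l)-\psi(u_l+\varepsilon)\big)\to0,$$

we conclude that $\gamma_\varepsilon\to\gamma$.

On the right side of (3), the function $K'$ is replaced by $K'_\varepsilon=\sin^{2\varepsilon-1}*\,K'$. The measure $2\varepsilon\sin^{2\varepsilon-1}\theta\,d\theta$ tends to the sum of unit masses at $0$ and $\pi$. Since $K'(0)=0$, we have $2\varepsilon K'_\varepsilon\to K'$ pointwise on $[0,\pi]$. By Lemma 10(b), $2\varepsilon K'_\varepsilon(\theta)=\mathrm O(\theta^{2\sigma-2})$ uniformly in $\varepsilon$. Dominated convergence now gives (3). □

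**Proof of Theorem 5.** Let $\sigma>1$. By (3), Lemma 6 and integration by parts, $\kappa\gamma=-8(\sigma-1)\int_0^\pi KG'$. Adding and subtracting $C_0S\theta^{2\sigma-3}$ gives (4).

The function $G'(\theta)+S/\theta^2$ is bounded on $(0,\pi)$. So Lemma 10(a) shows that the integrand in (4) is $\mathrm O(\theta^{2\sigma-1})$ at $0$. Both sides of (4) are therefore analytic on $(0,\infty)^n$, and the identity extends. □

**Proof of Corollary 1.** Every quantity in (4) other than $\gamma$ is visibly symmetric, which proves (a).

For (b), write $K=K_n$. Extended to the half-line, this convolution of sines has Laplace transform $(1+s^2)^{-n}$. Hence

$$K_n(\theta)=\frac{\sqrt\pi}{\Gamma(n)}\Big(\frac\theta2\Big)^{n-1/2}J_{n-1/2}(\theta),\qquad K_n'(\theta)=\frac{\sqrt\pi}{\Gamma(n)}\Big(\frac\theta2\Big)^{n-1/2}J_{n-3/2}(\theta).$$

Since $G(\theta)=n\sin(\pi-\theta)$, (3) reads $\gamma=4nK'_{n+1}(\pi)/K_n'(\pi)$, which is the stated ratio.

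For (c), (4) gives $\kappa\gamma=4C_0S$. Lemmas 6 and 10(c) give $\kappa=(C_0/\pi)\sum_l\sin(2\pi u_l)$. □

## 6 Examples

For $n=3$ and $n=4$, recursion (1) reduces to a product of scalars. This provides independent checks.

For $n=3$ we have $Z(l,2)=W_{l,1}(1-W_{l,2})Z(l-1,2)$, so $\gamma=2\sum_l(\psi(\sigma-u_l)-\psi(u_l))$. At $u=(1,\frac12,\frac12)$ this equals $8$. In (3) we have $K'=1-\cos\theta$ and $\int_0^\pi K'G=4$, which also gives $8$. At $u=(\frac13,\frac13,\frac13)$ the direct value is $2\sqrt3\,\pi$, in agreement with Corollary 1(c).

For $n=4$ and all $u_l=1$, a sweep multiplies $Z(\cdot,2)$ by $(1-W)U+WV$, where $U,V,W$ are independent and uniform. This variable has density $-2x\ln x-2(1-x)\ln(1-x)$, and its mean logarithm is $\pi^2/6-5/2$. Thus $\gamma=10-2\pi^2/3$, in agreement with Corollary 1(b).

The table gives values for the uniform distribution. Its third column is the decay rate $-2n\ln\cos(\pi/n)$ of $\mathrm EZ$ per round, which is what a first-moment argument sees.

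| $n$ | $\gamma$ | rate of the mean | updates per unit of $\ln\Delta$ |
|---|---|---|---|
| 3 | $6$ | 4.159 | 1 |
| 4 | $10-2\pi^2/3\approx3.420$ | 2.773 | 3.51 |
| 5 | $(210-20\pi^2)/(15-\pi^2)\approx2.457$ | 2.119 | 8.14 |
| 16 | $\approx0.643$ | 0.621 | 373 |

In the uniform case $\gamma\sim\pi^2/n$, so the last column is asymptotic to $n^3/\pi^2$. For comparison, the random-scan simulations in [12, Table 3] for $n=16$ and $10^4\le\Delta\le10^9$ have a slope of about $752$ updates per unit of $\ln\Delta$.

## 7 Discussion

We determined the first-order coalescence time of the cyclic scan for fixed dimension and fixed positive parameters. The bound of [12] is proved for sorted parameters. For the cyclic scan, sorting has no effect on the leading term, although the scan itself depends on the order.

Pair updates on the continuous simplex have been studied extensively. Smith [16] found the order of the mixing time for uniformly chosen pairs and gave a perfect sampler. Caputo, Labbé and Lacoin [6] proved cutoff for adjacent pairs with symmetric log-concave beta updates. Recent work treats spectral gaps for general weights [7] and mixing on general graphs [8]. These results concern the distribution of the chain, and they do not give the almost sure contraction rate of the coupling.

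For equal parameters $u$, (1) is the backward equation of the random walk in a $B(u,u)$ environment of Barraquand and Corwin [2], killed at $0$ and $n$. One round corresponds to $2n$ steps of the walk. So Theorems 4 and 5 give its quenched survival rate per step, $\gamma/(2n)$, for every $u>0$ and $n\ge3$. The walk on a half-line was solved in [3], and inhomogeneous beta parameters of the kind used in (8) appear in Korotkikh's work [11]. For log-gamma polymers on a strip, and for the growth rate of the open KPZ equation, see [1] and the references there. We are not aware of an earlier formula for the beta model on a strip.

Our theorems are not uniform in $n$, and they exclude zero parameters. Lemma 3 depends on the cyclic order of the updates, and the exact slope for the random scan of [12] remains open.

## Appendix

**Lemma 7.** *Fix $v,w>0$ and put $\chi=\min(v,w,\frac12)$. For $\lambda\in(0,1)$, let $W$ be the $\lambda$-quantile of $B(v,w)$, and let $\xi=\min(W,1-W)$. There are $M,p>0$, depending only on $v$ and $w$, such that for all $b,b'\ge2$:*

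(a) $|k_{b'}-k_b-W(b'-b)|\le M\xi^{-M}|b'-b|^{1-\chi}$;

(b) $\Pr[k_{b+1}=k_b]\ge p$ *when $\lambda$ is uniform.*

**Proof.** Write $\approx$ for equality up to an error $M\xi^{-M}b^{-\chi}$, where $M$ may increase from line to line. Let $b\ge M\xi^{-M}$ and $x=k/b\in[\xi/2,1-\xi/2]$. We compare

$$\Sigma(k,b)=\sum_{l=1}^kl^{v-1}(b-l)^{w-1}\quad\text{with}\quad\bar\Sigma(k,b)=\int_0^k\ell^{v-1}(b-\ell)^{w-1}\,d\ell.$$

After division by $b^{v+w-1}$, they agree up to $\approx$. Indeed, the sum is a Riemann sum whose only singularity is $\ell^{v-1}$ at $0$.

After division by $b^{v+w-2}$, the first differences of $\Sigma$ agree in the same sense with the partial derivatives of $\bar\Sigma$. The difference in $k$ is a single term. The difference in $b$ is again a Riemann sum, because

$$(b+1-l)^{w-1}-(b-l)^{w-1}=(w-1)(b-l)^{w-2}\big(1+\mathrm O(1/(\xi b))\big).$$

The substitution $l\mapsto b-l$ gives the same estimates for the sum over $l>k$. Let $I$ and $f$ be the distribution function and density of $B(v,w)$. Taking quotients, we obtain

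$$g_b(k)\approx I(x),\qquad b\big(g_b(k)-g_b(k-1)\big)\approx f(x),\qquad b\big(g_b(k)-g_{b+1}(k)\big)\approx xf(x).\tag{13}$$

In this range, $f$, $1/f$ and $|f'|$ are at most $M\xi^{-M}$.

Interpolate $g_b$ linearly and define $y_b$ by $g_b(y_b)=\lambda$, so that $|y_b-k_b|\le1$. By (13), $y_b/b\approx W$. The identity

$$g_{b+1}(y_{b+1})-g_{b+1}(y_b)=g_b(y_b)-g_{b+1}(y_b)$$

and (13) then give $y_{b+1}-y_b\approx W$. For smaller $b$ this also holds after increasing $M$, since $|y_{b+1}-y_b|\le3$. Summing from $b$ to $b'$ proves (a).

By Theorem 1, $\Pr[k_{b+1}=k_b]=\sum_{k=1}^{b-1}(g_{b+1}(k)-g_b(k-1))$. All terms are non-negative, and the first is positive. By (13), the terms with $x\in[\frac14,\frac34]$ equal $((1-x)f(x)+o(1))/b$ uniformly. This proves (b). □

The next two lemmas assume Condition 1. Write $(a,b,c,d)=(a_1,b_1,a_2,b_2)$ and $(U,V,W)=(U_1,V_1,U_2)$. Let $\tau=\delta_2-1\ge-1$, which is integrable and independent of $U,V,W$. Then

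$$\eta_2=1+\tau W,\qquad D=(1-V)U+V\eta_2=1-X_1+\tau Y_1.$$

Let $\mathrm E_{z,z'}$ denote expectation with the shifts $z,z'$ in (8), so that

$$U\sim B(a+z,b-z),\qquad W\sim B(c+z,d-z),\qquad V\sim B(c+z',b-z').$$

Put $\Phi(z,z')=\mathrm E_{z,z'}\ln D$, $\alpha=(1-V)U/D$ and $\beta=\tau VW/D$. Then $q_s(z)=\Phi(z,-z)$ and $\alpha+\beta+V/D=1$.

Every integrand in the proof of Lemma 8 is at most a constant times $(2+\tau)/((1-V)U)$ in absolute value. This bound is integrable when $a+z>1$ and $b-z'>1$.

**Lemma 8.** *Let $h(z)=\mathrm E_{z,-z}[\eta_2/D]$. For real $|z|<1/2$:*

(a) $(a+c-1)h(z)=z+a+b+c-1-(z+a)(z+b)(z+c)\,r_s(z+\frac12)$;

(b) $\mathrm E_{z,-z}\big[((z+d)\eta_2-2z\delta_2)/D\big]=(d-z)h(-z)$.

**Proof.** For $Y\sim B(v,w)$ and $F\in C^1[0,1]$, integration by parts gives the following three rules. The first requires $w>1$, and the second requires $v>1$.

$$\begin{gathered}\mathrm E_{B(v+1,w-1)}F=\mathrm E[F+YF'/v],\qquad \mathrm E_{B(v-1,w+1)}F=\mathrm E[F-(1-Y)F'/w],\\ \mathrm E[(v-(v+w)Y)F+Y(1-Y)F']=0.\end{gathered}$$

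Apply the first rule to $\ln D$ in $W$ and $U$, and separately in $V$:

$$(z+a)(z+c)\big(\Phi(z+1,z')-\Phi(z,z')\big)=\mathrm E_{z,z'}[(z+c)\alpha+(z+a)\beta-\alpha\beta],\tag{14}$$

$$(z'+c)\big(\Phi(z,z'+1)-\Phi(z,z')\big)=\mathrm E_{z,z'}[1-U/D].\tag{15}$$

Apply the third rule to $U/D$ in $V$ and to $V/D$ in $U$, and subtract:

$$\mathrm E_{z,z'}\Big[\frac{(c+z')U-(c-a)UV-(a+z)V}{D}-\alpha\beta\Big]=0.$$

Since $\beta=1-\alpha-V/D$, the integrand of (14) minus $(z'+a)$ times that of (15) equals $z-z'$ plus the integrand just displayed. Hence

$$(z+a)(z+c)\big(\Phi(z+1,z')-\Phi(z,z')\big)-(z'+a)(z'+c)\big(\Phi(z,z'+1)-\Phi(z,z')\big)=z-z'.$$

Take $z'=-z-1$ and divide by $2z+1$. This yields

$$(z+a)(z+c)\,r_s(z+\tfrac12)+(a+c-1)\big(q_s(z)-\Phi(z,-z-1)\big)=1.$$

The second rule, applied in $V$, gives $h(z)=1+(z+b)(q_s(z)-\Phi(z,-z-1))$. These two identities prove (a).

For (b), let $M_{jk}=\mathrm E_{z,-z}[X_1^jY_1^k]$, which is even in $z$ by (9). Then

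$$\mathrm E_{z,-z}\big[((z+d)W-2z)X_1^jY_1^k\big]=M_{jk}\,\frac{(d-z)(c+k-z)}{c+d+k}=(d-z)\,\mathrm E_{-z,z}[WX_1^jY_1^k].$$

Finite signed measures on $[0,1]^2$ are determined by their moments, so we may replace $X_1^jY_1^k$ by $1/D$ in the outer expressions. Since $(z+d)\eta_2-2z\delta_2=d-z+\tau((z+d)W-2z)$, this proves (b). □

**Lemma 9.** (a) *The function $q_s$ is holomorphic on $|\mathrm{Re}\,z|<4$, and $q_s(z)=o(e^{2\pi|\mathrm{Im}\,z|})$ uniformly on $|\mathrm{Re}\,z|\le1$.*

(b) *It continues analytically along the interval $(1,c)$, and it tends to $\psi(a+c)-\psi(a+b)$ as $z\uparrow c$. Here $(a,b,c)=(u_{s+1},u_s,u_{s+2})$.*

**Proof.** (a) Whatever the dimension, $q_s(z)$ is an integral against only three beta densities that depend on $z$. Holomorphy follows from $(1-V)U\le D\le2+\tau$.

Let $|\mathrm{Re}\,z|\le1$. By evenness we may assume that $y=\mathrm{Im}\,z\ge1$. By Stirling's formula, a beta density whose parameters have sum $N$ and imaginary parts $\pm y$ has normalizing factor $\mathrm O(y^{1-N}e^{\pi y})$. For $V$ and $W$ we have $N>8$.

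In the integral over $U$, substitute $U=x/(1+x)$. With $D_0=V\eta_2$ and $D_1=1-V+V\eta_2$, it becomes

$$\frac{\Gamma(a+b)}{\Gamma(a+z)\Gamma(b-z)}\int_0^\infty\ln\frac{D_0+xD_1}{1+x}\cdot\frac{x^{a+z-1}}{(1+x)^{a+b}}\,dx.$$

Rotate the ray to $\arg x=\pi-1/y$. There $|x^{\mathrm iy}|=e^{1-\pi y}$, and $|v+xw|\ge(v+|x|w)/(\pi y)$ for all $v,w>0$. So the expression is $\mathrm O\big(y(1+\ln y+|\ln D_0|+|\ln D_1|)\big)$.

These logarithms are integrable in $V,W,\tau$, because $1-W\le\eta_2\le2+\tau$. Hence $q_s(z)=\mathrm O(y^2\cdot y^{-14}e^{2\pi y})$.

(b) For $1<z<4$, (14) gives

$$q_s(z)=\mathrm E_{z-1,-z}\Big[\ln D+\frac\alpha{a+z-1}+\frac\beta{c+z-1}-\frac{\alpha\beta}{(a+z-1)(c+z-1)}\Big].$$

Since $c<\min(b,d)+1$, the right side is analytic for $1<z<c$. As $z\uparrow c$, we have $V\to0$, $\alpha\to1$ and $\beta\to0$ in probability. The integrands are uniformly integrable, because $1/((1-V)U)$ has bounded second moment and is independent of $\tau$. The limit is therefore

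$$\psi(a+c-1)-\psi(a+b)+\frac1{a+c-1}=\psi(a+c)-\psi(a+b).\qquad\square$$

**Lemma 10.** *Let $n\ge3$ and let the parameters be positive.*

(a) *As $\theta\to0$, $K(\theta)=C_0\theta^{2\sigma-1}(1+\mathrm O(\theta^2))$.*

(b) *If $\sigma>1$, then $K\in C^1[0,\pi]$, $K'(\theta)=\mathrm O(\theta^{2\sigma-2})$, and $K'(\theta)$ is analytic in $u$ for each $\theta\in[0,\pi]$.*

(c) *As $u$ approaches a positive vector with $\sigma=1$ from the side $\sigma>1$, we have $2(\sigma-1)K'(\pi)\to(C_0/\pi)\sum_l\sin(2\pi u_l)$.*

*The estimates in (a) and (b) hold uniformly in small complex neighborhoods of $u$.*

**Proof.** Integrating over the simplex $x_1+\dots+x_n=1$, we have $K(\theta)=\theta^{n-1}\int\prod_lf_l(\theta x_l)\,dx$. Dirichlet's integral gives (a). For $\theta<\pi$,

$$K'(\theta)=\theta^{n-2}\int\Big(n-1+\sum_l(2u_l-1)\,\theta x_l\cot(\theta x_l)\Big)\prod_lf_l(\theta x_l)\,dx.$$

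If $\theta\le\pi/2$, or if $x$ is away from the vertices, the bracket is bounded and $\sin(\theta x_l)$ is comparable to $\theta x_l$.

Now let $\theta\ge\pi/2$ and let $x$ be near vertex $l$, with $s=1-x_l$. The integrand is $\mathrm O\big(\max(1,s^{2u_l-2})\prod_{j\ne l}x_j^{2u_j-1}\big)$. Integrating at fixed $s$ leaves $\mathrm O(s^{2(\sigma-u_l)-1}+s^{2\sigma-3})$, which is integrable for $\sigma>1$. The same bounds hold for complex parameters, with real parts in the exponents. Dominated convergence gives (b).

For (c), take $\theta=\pi$. Only the term with $\cot(\pi x_l)$ near vertex $l$ can have an unbounded integral as $\sigma\downarrow1$. Its contribution is

$$(1-2u_l)\,\frac{\prod_{j\ne l}\Gamma(2u_j)}{\Gamma(2\sigma-2u_l)}\cdot\frac1{2\sigma-2}+\mathrm O(1).$$

At $\sigma=1$, the coefficient of $1/(2\sigma-2)$ is $C_0/(\Gamma(2u_l)\Gamma(1-2u_l))=C_0\sin(2\pi u_l)/\pi$. □

## References

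1. Barraquand, G.: Integral formulas for two-layer Schur and Whittaker processes, arXiv:2409.08927.
2. Barraquand, G. and Corwin, I.: Random-walk in Beta-distributed random environment, *Probability Theory and Related Fields*, **167** (2017), 1057–1116.
3. Barraquand, G. and Rychnovsky, M.: Random walk on nonnegative integers in beta distributed random environment, *Communications in Mathematical Physics*, **398** (2023).
4. Basso, B.: Scaling dimensions at small spin in $\mathcal N=4$ SYM theory, arXiv:1205.0054.
5. Birkhoff, G.: Extensions of Jentzsch's theorem, *Transactions of the American Mathematical Society*, **85** (1957), 219–227.
6. Caputo, P., Labbé, C. and Lacoin, H.: Mixing time of the adjacent walk on the simplex, *Annals of Probability*, **48** (2020), arXiv:1904.01088.
7. Caputo, P., Quattropani, M. and Sau, F.: Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450.
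8. Chen, Q., Liu, J., Qin, M., Schulman, L. J., Song, F., Yao, P. and Zhao, M.: A tale of two walks: from Kac to KMP and back, arXiv:2609.38044.
9. Derkachov, S. É., Korchemsky, G. P. and Manashov, A. N.: Baxter $\mathbb Q$-operator and separation of variables for the open $SL(2,\mathbb R)$ spin chain, *Journal of High Energy Physics* (2003), arXiv:hep-th/0309144.
10. Furstenberg, H. and Kesten, H.: Products of random matrices, *Annals of Mathematical Statistics*, **31** (1960), 457–469.
11. Korotkikh, S.: Hidden diagonal integrability of $q$-Hahn vertex model and Beta polymer model, *Probability Theory and Related Fields*, **184** (2022).
12. Matsui, T., Motoki, M., Kamatani, N. and Kijima, S.: Polynomial time approximate/perfect samplers for discretized Dirichlet distribution, METR 2006-09, The University of Tokyo, 2006.
13. Newman, C. M.: The distribution of Lyapunov exponents: exact results for random matrices, *Communications in Mathematical Physics*, **103** (1986), 121–126.
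14. Peres, Y.: Domains of analytic continuation for the top Lyapunov exponent, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **28** (1992), 131–148.
15. Propp, J. and Wilson, D.: Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures and Algorithms*, **9** (1996), 223–252.
16. Smith, A.: A Gibbs sampler on the $n$-simplex, *Annals of Applied Probability*, **24** (2014), 114–130.
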